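\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\newcommand{\pr}[1]{\langle #1 \rangle}

\begin{document}

\title[]{A Short Proof of the Equivalence of the Separation Criteria for Alternative Acyclic Directed Mixed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Pe\~{n}a's theorem that four separation criteria define the same global Markov property for alternative acyclic directed mixed graphs. We show that each criterion amounts to ordinary disconnection in one subgraph, which is obtained from the extended subgraph by deleting (i) the arrows that leave the conditioning set, and (ii) the conditioning nodes that are then left without parents. The proof enumerates no configurations and does not use acyclicity. We also show that the ordered local and pairwise Markov properties for these graphs need a correction, and we prove that the corrected properties are equivalent to the global one. Finally, we deduce in a few lines that making the error nodes explicit preserves the separations.
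\end{abstract}

\maketitle

\section{\bf Introduction}

Under the Andersson-Madigan-Perlman (AMP) interpretation, the independences of a chain graph (CG) are read from an auxiliary undirected graph, called augmented \citep{Anderssonetal.2001}. \citet[Theorem 4.1]{Levitzetal.2001} show that they can also be read from the paths of the CG itself. \citet{Penna2016} generalizes AMP CGs to alternative acyclic directed mixed graphs (ADMGs), which may have semidirected cycles and double edges. The central result on these graphs is that four criteria, based on paths, routes, augmentation and marginal augmentation, yield the same separations \citep[Theorems 1--3]{Penna2016}. Its proof inspects nineteen configurations to expand a path of the augmented graph without repeating nodes, seven cases to shorten a route into a path, and three cases to undo the marginalization. Later, \citet[Lemma 3]{LauritzenandSadeghi2018} compare paths and routes in marginal AMP CGs, again by erasing loops and examining the outcome. \citet{PennaandBendtsen2017} allow bidirected edges too, by reduction to the original result.

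In this paper, we remove these case analyses. They arise because being a collider depends on two consecutive edges, so cutting and pasting routes may block them. We replace the conditions on pairs of edges with conditions on single edges and single nodes, i.e. with a subgraph. In a subgraph, routes can be cut and pasted freely. All four criteria turn out to express disconnection in this subgraph, and the whole proof takes about a page.

The closest antecedent is the test for d-separation in directed acyclic graphs by \citet[Theorem 4.1]{Darwiche2009}, which discards the non-ancestors of the query and the arrows leaving the conditioning set. What we add is a rule for deleting nodes that accounts for AMP undirected edges, and a direct correspondence between the resulting subgraph and the augmented graph (Lemma \ref{lem:augmented}). Two steps in our proof are known, although we prove them in full. Turning a path into a route by detours appears in \citet[Lemma 3]{LauritzenandSadeghi2018}, who credit the use of routes to \citet{Koster2002}. Diverting a path at a collider appears in \citet{Richardson2003} and \citet[Lemma 1]{Penna2016}.

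Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:global} states the criteria and the main theorem. Section \ref{sec:local} corrects the ordered local and pairwise Markov properties and relates them to the global one. Section \ref{sec:interpretation} applies the main theorem to error nodes, and Section \ref{sec:discussion} concludes. All the theorems are proven in the appendix, without appeal to earlier results.

\section{\bf Preliminaries}\label{sec:preliminaries}

In this section, we collect the definitions that we need. A mixed graph $G$ has a finite set of nodes $V=V(G)$ and two kinds of edges between distinct nodes: Lines $A - B$, and arrows $A \ra B$ with tail $A$ and head $B$. Several different edges may share their ends. An ADMG is a mixed graph with no directed cycle. We write $A$ for the singleton $\{A\}$.

Let $S \subseteq V$. The set $Pa_G(S)$ consists of the tails of the arrows with head in $S$. The set $An_G(S)$ consists of $S$ and the nodes with a directed path into $S$. The set $Cc_G(S)$ consists of $S$ and the nodes with a path of lines to $S$.

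A route is a sequence of nodes together with a choice of edge, in any direction, between every two consecutive ones. A path is a route that repeats no node. Two sets of nodes are joined in a graph if it has a route, or equivalently a path, from one to the other. An occurrence of a node $C$ on a route is a collider if its edges on the route are $\ra C \la$ or $\ra C\, -$ or $-\, C \la$. Every other occurrence, the endpoints included, is a non-collider. Hence, on any route, {\em the tail of an arrow is a non-collider, and a collider is the head of an arrow}.

Throughout, $X$, $Y$ and $Z$ are disjoint subsets of $V$, and $X \ci_p Y | Z$ denotes conditional independence in a probability distribution $p$. This relation is symmetric in $X$ and $Y$. For a further disjoint set $W$, the statement $X \ci_p Y \cup W | Z$ implies $X \ci_p Y | Z$ (decomposition) and $X \ci_p Y | Z \cup W$ (weak union). We say that $p$ has the intersection property if $X \ci_p Y | Z \cup W$ and $X \ci_p W | Z \cup Y$ together always imply $X \ci_p Y \cup W | Z$. Strictly positive distributions have it.

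\section{\bf Global Markov Property for ADMGs}\label{sec:global}

In this section, we recall the four criteria of \citet{Penna2016} and add a fifth. They use the following graphs, where $S \subseteq V$ and $U = An_G(S)$.
\begin{itemize}
\item The extended subgraph $G[S]$ has the nodes $Cc_G(U)$, the lines of $G$ between these nodes, and the arrows of $G$ with head in $U$. Note that the tails of these arrows are in $U$ too.

\item The marginal extended subgraph $G[S]^m$ has the nodes $U$ and the same arrows as $G[S]$. It has a line between two distinct nodes whenever $G[S]$ has a path of lines between them with no inner node in $U$.

\item The augmented graph $K^a$ of a mixed graph $K$ is an undirected graph over $V(K)$. Two distinct nodes are adjacent in it whenever $K$ has a collider path between them, i.e. a path whose inner nodes, if any, are all colliders.
\end{itemize}
Now, let $S = X \cup Y \cup Z$. Each of the following conditions is a definition of $X$ being separated from $Y$ given $Z$.

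{\bf Criterion 1}. $G$ has no path from $X$ to $Y$ on which
\begin{itemize}
\item all the colliders belong to $An_G(Z)$, and
\item each non-collider that belongs to $Z$ lies between two lines of the path and has a parent in $G$ outside $Z$.
\end{itemize}

{\bf Criterion 2}. $G$ has no route from $X$ to $Y$ with all its colliders in $Z$ and all its non-colliders outside $Z$.

{\bf Criterion 3}. $G[S]^a$ has no path from $X$ to $Y$ that avoids $Z$.

{\bf Criterion 4}. $(G[S]^m)^a$ has no path from $X$ to $Y$ that avoids $Z$.

For the new criterion, we define the pruned graph $K\pr{Z}$ of a mixed graph $K$ by deleting from $K$
\begin{itemize}
\item every arrow with tail in $Z$, and
\item every node $C \in Z$ with $Pa_K(C) \subseteq Z$, together with its edges.
\end{itemize}

{\bf Criterion 5}. $X$ and $Y$ are not joined in $G[S]\pr{Z}$.

For instance, let $G$ consist of $A - C - B$ and $D \ra C$, and let $X=A$ and $Y=B$. If $Z = C$, then pruning deletes nothing and there is no separation. If $Z = C \cup D$, then it deletes $C$ and $D$, which disconnects $A$ from $B$.

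\begin{theorem}\label{the:main}
Criteria 1--5 are equivalent for every mixed graph $G$, and in particular for every ADMG, and for all disjoint $X, Y, Z \subseteq V$.
\end{theorem}

Theorems 1, 2 and 3 of \citet{Penna2016} are, respectively, the equivalences of Criteria 1 and 3, of Criteria 1 and 2 for singletons $X$ and $Y$, and of Criteria 3 and 4. We write $X \ci_G Y | Z$ when the criteria hold. The global Markov property of $p$ with respect to $G$ requires that $X \ci_G Y | Z$ always imply $X \ci_p Y | Z$.

\section{\bf Ordered Local and Pairwise Markov Properties for ADMGs}\label{sec:local}

In this section, we turn to the other two Markov properties of \citet{Penna2016}. Fix an ordering of $V$ in which parents precede their children. Both properties range over all nodes $A$ and all sets $S$ whose last element is $A$. Thus, they range over all non-empty $S \subseteq V$, whatever the ordering. Each $S$ is assigned a graph $K$, and the ordered local and pairwise properties require, respectively, that
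\begin{itemize}
\item L: $B \ci_p S \setminus (B \cup Mb_K(B)) \,|\, Mb_K(B)$ for all $B \in S$.

\item P: $B \ci_p C \,|\, V(K) \setminus (B \cup C)$ for all distinct $B, C \in S$ that are non-adjacent in $K^a$.
\end{itemize}
Here, the Markov blanket $Mb_K(B)$ is the set of nodes adjacent to $B$ in $K^a$. The original paper spells this set out in terms of children, neighbours and parents.

\citet[Theorems 4 and 5]{Penna2016} takes $K = G[S]$, and asserts that L and P are each equivalent to the global property under intersection. With this choice of $K$, the assertion is false. Let $G$ be $A \ra C - B$, whose only non-trivial separation is $A \ci_G B | \emptyset$. Let $C = A + B + N$, where $A$, $B$ and $N$ are independent standard normal variables. This strictly positive distribution has the global property. For $S = A \cup B$, the graph $G[S]$ consists of the isolated node $A$ and the line $C - B$. Thus, both L and P require $B \ci_p A | C$. However, the covariance of $A$ and $B$ given $C$ is $-1/3$.\footnote{The converse implications fail too. Let $A = C + N$ and $B = C + N'$, where $C$, $N$ and $N'$ are independent standard normal variables. In the same graph, P amounts to $A \ci_p B | C$, which holds, and yet $A$ and $B$ are dependent. For L, add a node $D$ and the edges $B \ra D - A$, and let $D$ be a conditionally independent copy of $C$ given $A \cup B$. Then, L amounts to $A \ci_p B | C$, $A \ci_p B | D$ and $C \ci_p D | A \cup B$, which all hold, whereas $A \ci_G B | \emptyset$ is still violated.}

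The trouble is that $G[S]$ contains the node $C$ but not the arrow into it. Using the marginal extended subgraph instead repairs both statements.

\begin{theorem}\label{the:local}
Let $G$ be an ADMG, let $p$ have the intersection property, and take $K = G[S]^m$ in L and P. Then, the global, ordered local and ordered pairwise Markov properties of $p$ with respect to $G$ are equivalent.
\end{theorem}

Given Theorem \ref{the:main}, this follows from the classical argument for undirected graphs \citep[Theorem 3.7]{Lauritzen1996}, due to Pearl and Paz, which we include in the proof.

\section{\bf Causal Interpretation of ADMGs}\label{sec:interpretation}

In this section, we apply Criterion 5 to the result that links ADMGs with structural equations. The magnified graph $G'$ is obtained from $G$ by giving each node $A$ a new parent $\epsilon_A$, its error node, and moving each line $A - B$ to $\epsilon_A - \epsilon_B$. We write $\epsilon_W$ for the error nodes of $W \subseteq V$. Since the errors are additive, $\epsilon_A$ is determined by $A \cup Pa_G(A)$. Accordingly, conditioning on $Z \subseteq V$ in $G'$ is understood as conditioning on
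\[
Dt(Z) = Z \cup \epsilon_F, \quad \text{where } F = \{ C \in Z \mid Pa_G(C) \subseteq Z \}.
\]
Note that $F$ is exactly the set of nodes deleted in Criterion 5. This explains the second pruning rule: A node is deleted when its error is known. It also gives a one-paragraph proof of the following result of \citet[Theorem 9]{Penna2016}, which was originally proven by another long enumeration.

\begin{theorem}\label{the:magnified}
For every ADMG $G$, $X \ci_G Y | Z$ if and only if $X \ci_{G'} Y | Dt(Z)$.
\end{theorem}

\section{\bf Discussion}\label{sec:discussion}

In this work, we have reduced the four separation criteria for alternative ADMGs to disconnection in a single subgraph. Since AMP CGs are ADMGs, this also reproves the equivalence of the path and augmentation criteria by \citet{Levitzetal.2001}. We have also corrected the ordered local and pairwise Markov properties, and shortened the proof that magnification preserves separations.

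Although Theorem \ref{the:main} allows directed cycles, it is a purely graphical statement. We make no claim about the distributions generated by cyclic systems of equations.

\section*{\bf Appendix: Proofs}

In the two lemmas below, $K$ is any mixed graph and $Z \subseteq V(K)$.

\begin{lemma}\label{lem:survive}
A route in $K$ whose non-colliders are all outside $Z$ is a route in $K\pr{Z}$.
\end{lemma}

\begin{proof}
The tail of each arrow on the route is a non-collider, so it is outside $Z$. Each node of $Z$ on the route is a collider, so it is the head of one of these arrows and has a parent outside $Z$. Thus, pruning deletes no part of the route.
\end{proof}

\begin{lemma}\label{lem:augmented}
Two nodes outside $Z$ are joined in $K^a$ by a path that avoids $Z$ if and only if they are joined in $K\pr{Z}$.
\end{lemma}

\begin{proof}
An edge of $K^a$ with both ends outside $Z$ comes from a collider path, which lies in $K\pr{Z}$ by Lemma \ref{lem:survive}. This proves the only if part.

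For the if part, assign to each node $C$ of $K\pr{Z}$ a node $\hat{C} \notin Z$, namely $C$ itself if $C \notin Z$, and a parent of $C$ outside $Z$ otherwise. Consider an edge of $K\pr{Z}$ with ends $C$ and $D$. Extend it to a route from $\hat{C}$ to $\hat{D}$ by prefixing $\hat{C} \ra C$ if $C \in Z$, and appending $D \la \hat{D}$ if $D \in Z$. The inner nodes of this route are colliders, because the edge considered is not an arrow with tail in $Z$. Moreover, they are distinct nodes of $Z$, whereas the endpoints are outside $Z$. Hence, either $\hat{C} = \hat{D}$, or the route is a collider path and $\hat{C} - \hat{D}$ is in $K^a$. Therefore, after dropping immediate repetitions, the map $C \mapsto \hat{C}$ takes routes in $K\pr{Z}$ to routes in $K^a$ that avoid $Z$, and it fixes endpoints outside $Z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:main}]
Let $S = X \cup Y \cup Z$, $U = An_G(S)$ and $H = G[S]\pr{Z}$. Let ($i$) denote the statement that Criterion $i$ fails, i.e. that a path or route of the kind that it forbids exists.

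(1) $\Rightarrow$ (2). Take the path in (1). Replace each collider $C \notin Z$ with the detour $C \ra \ldots \ra D \la \ldots \la C$, which follows a shortest directed path from $C$ to $Z$ and returns. Replace each non-collider $C \in Z$, which lies between two lines, with the detour $C \la E \ra C$, where $E \in Pa_G(C) \setminus Z$. On the resulting route, the colliders are exactly the occurrences of nodes of $Z$.

(2) $\Rightarrow$ (5). Take the route in (2). Starting with any of its arrows, follow the route in the direction of that arrow for as long as the edges are arrows pointing forward. We stop at a collider or an endpoint, and thus in $S$. Hence, all the arrows on the route have both ends in $U$. Since the route starts in $U$ and no line leaves $Cc_G(U)$, the route lies in $G[S]$. By Lemma \ref{lem:survive}, it lies in $H$.

(5) $\Rightarrow$ (1). Among the paths from $X$ to $Y$ in $H$, let $\rho$ have the fewest colliders. A node of $Z$ on $\rho$ has a parent outside $Z$ and is the tail of no arrow on $\rho$, by the definition of $H$. So, if it is a non-collider, then it lies between two lines, as required.

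Suppose that $\rho$ has a collider $C \notin An_G(Z)$. Being the head of an arrow of $H$, $C$ is in $U$. So $G$ has a directed path $\sigma$, possibly with no edges, from $C$ to $X \cup Y$. By symmetry, assume that $\sigma$ ends in $X$. The nodes of $\sigma$ are in $U \setminus Z$, so $\sigma$ lies in $H$. Let $D$ be the last node of $\sigma$ that is on the part of $\rho$ from $C$ to its endpoint in $Y$. Follow $\sigma$ backwards from its end to $D$, and then follow $\rho$ from $D$ to its end. This is a path from $X$ to $Y$ in $H$. Each of its nodes up to and including $D$ is an endpoint or the tail of one of its arrows. Thus, all its colliders are colliders of $\rho$ that come after $C$, which contradicts the choice of $\rho$.

(3) $\Leftrightarrow$ (5). This is Lemma \ref{lem:augmented} with $K = G[S]$.

(4) $\Leftrightarrow$ (5). By Lemma \ref{lem:augmented}, (4) says that $X$ and $Y$ are joined in $G[S]^m\pr{Z}$. The graphs $G[S]$ and $G[S]^m$ have the same arrows, so pruning deletes the same arrows and nodes from both. The nodes of $G[S]$ outside $U$ meet only lines, and none of them is deleted. Hence, two distinct nodes of $U$ are adjacent in $G[S]^m\pr{Z}$ exactly when $H$ has a path between them with no inner node in $U$. Since $X \cup Y \subseteq U$, the sets $X$ and $Y$ are joined in $G[S]^m\pr{Z}$ if and only if they are joined in $H$.
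\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:local}]
Note that $K = G[S]^m$ depends on $S$ only through its set of nodes $U = An_G(S)$.

Assume the global property. The union of the three sets in L lies between $S$ and $U$. So Criterion 4 tests them in $K^a$, where $Mb_K(B)$ contains every node adjacent to $B$. This gives L.

Assume L. Applying it to $U$ in place of $S$ and using weak union gives P for $S$.

Assume P, and let $X \ci_G Y | Z$ with $X$ and $Y$ non-empty. Take $S = U = An_G(X \cup Y \cup Z)$. Let $X' \supseteq X$ consist of the nodes reachable from $X$ in $K^a$ while avoiding $Z$, and let $Y' = U \setminus (X' \cup Z)$. Then, $Y \subseteq Y'$ by Criterion 4. No edge of $K^a$ runs between $X'$ and $Y'$, so P gives $B \ci_p C | U \setminus (B \cup C)$ for all $B \in X'$ and $C \in Y'$. For fixed $B$, merging the nodes $C$ one at a time by intersection gives $B \ci_p Y' | U \setminus (B \cup Y')$. Merging the nodes $B$ in the same way gives $X' \ci_p Y' | Z$. Thus, $X \ci_p Y | Z$ by symmetry and decomposition.
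\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:magnified}]
Let $S$, $U$ and $H$ be as in the proof of Theorem \ref{the:main}. The ancestors of $S \cup \epsilon_F$ in $G'$ are $U \cup \epsilon_U$. So $G'[S \cup \epsilon_F]$ has the nodes $U \cup \epsilon_{Cc_G(U)}$, the arrows of $G[S]$, the arrow $\epsilon_C \ra C$ for each $C \in U$, and the line $\epsilon_C - \epsilon_D$ for each line $C - D$ of $G[S]$. Pruning it by $Dt(Z)$ amounts to deleting the arrows with tail in $Z$ and the nodes in $F \cup \epsilon_F$. Now, contract each remaining arrow $\epsilon_C \ra C$ into the node $C$, and rename every other error node $\epsilon_C$ as $C$. The result is $H$. These operations do not affect whether $X$ and $Y$ are joined, so the claim follows from Criterion 5.
\end{proof}

\end{document}
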